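# Which Oracles Preserve the Map of Update Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kötzing and Palenta determined all inclusions between nine restrictions on language learning in the limit. We ask how their map changes when the learner has an oracle $A$ but still conjectures ordinary grammars. We show that U-shapes are unnecessary if and only if $A$ is generalized low. Decisive and strongly decisive learning coincide if and only if $A$ computes the halting problem, and all such oracles share one map, which we give in full. The original map holds for every 1-generic oracle, and for a c.e. oracle exactly when it is low. It fails for almost every oracle, because cautious learners can no longer be made conservative. Finally, we determine the inclusions that hold for all oracles and construct a single oracle for which no others hold.

## 1 Introduction

In *inductive inference*, a learner reads an endless list of the members of an unknown computably enumerable (c.e.) language and proposes a grammar after each item. Following Gold [Gol67], it succeeds if its proposals settle on one correct grammar. Much of the theory concerns what a learner must be allowed to do on the way.

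A *conservative* learner (Conv, [Ang80]) keeps its grammar until the data contradict it. A *cautious* learner (Caut) never retreats to a proper subset of an earlier guess, and a *decisive* learner (Dec) never comes back to a language it has given up [OSW86]. A *non-U-shaped* learner (NU, [BCM+08]) never gives up the correct language. The strong variants SDec and SNU count every change of grammar as giving up. Three monotonicity conditions (SMon, Mon, WMon; see [LZ93]) limit what a new guess may drop. We write $\mathbf T$ for no restriction.

Neither NU nor SNU reduces learning power, while Dec does [BCM+08, CM11]. Also, WMon and Conv are equally powerful [KS95, JS98]. Kötzing and Palenta [KP14] settled the remaining relations, proving in particular that Caut equals Conv and that SDec is weaker than Dec. Figure 1(a) shows the resulting *classical map*.

$$\text{(a)}\quad \mathrm{SMon}\subset\begin{Bmatrix}\mathrm{Mon}\\ \mathrm{Conv}=\mathrm{WMon}=\mathrm{Caut}\end{Bmatrix}\subset\mathrm{SDec}\subset\mathrm{Dec}\subset\mathrm{SNU}=\mathrm{NU}=\mathbf T$$

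$$\text{(b)}\quad \mathrm{SMon}\subset\begin{Bmatrix}\mathrm{Mon}\\ \mathrm{Conv}=\mathrm{WMon}=\mathrm{Caut}\end{Bmatrix}\subset\mathrm{SDec}=\mathrm{Dec}=\mathrm{SNU}=\mathrm{NU}\subset\mathbf T$$

**Fig. 1.** (a) The classical map. (b) The map of every oracle that computes the halting problem. The two rows in braces are incomparable.

The equalities in the classical map rest on a special feature of the model. A conjectured grammar can simulate the learner, foresee that it will be abandoned, and then alter the language it generates. Do the equalities survive when the learner knows something that its grammars do not?

We study this question in the usual model of learning with an oracle: the learner may query a set $A$, but its conjectures are ordinary c.e. indices. (If the grammars could also query $A$, the classical proofs would relativize word for word.) With $K$ denoting the halting problem, our results are as follows.

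1. Non-U-shaped learning has full power if and only if $A'\le_T A\oplus K$, that is, $A$ is *generalized low* (Theorem 7).
2. Decisive and strongly decisive learning coincide if and only if $K\le_T A$. In that case the map is Figure 1(b) (Theorem 10 and Corollary 11).
3. The classical map holds for all 1-generic oracles, and for a c.e. oracle if and only if it is low (Corollary 13). For almost every oracle, however, even strongly monotone learners cannot always be made conservative (Theorem 14). Thus the oracles with the classical map form a comeager null set.
4. The inclusions valid for all oracles are exactly those of Figure 2. There is an oracle whose map is Figure 2, so that all ten criteria differ (Corollary 16).

```
        ________ T ________
       /         |         \
     Mon       Caut         NU
      |          |         /  \
      |          |      Dec    SNU
      |          |     /   \   /
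      |          WMon      SDec
       \        /    \     /
          SMon        Conv
```

**Fig. 2.** The inclusions valid for every oracle, read from bottom to top.

An exercise in [OSW86] asserts that cautious learning is stronger than conservative learning, and [KP14] refuted this. By the third result, the assertion becomes true relative to a random oracle.

Oracles have a long history in inductive inference [AB91, JS93, FGJ+94, KS96], where the main concern has been to compare different oracles under a fixed criterion. Further maps have been drawn for iterative learners [JKMS14], partially set-driven learners [KS16], informants [AKS18] and monotone learners [DK20], in each case without oracles. Closest in spirit is [JS08], which studies conservative and non-U-shaped learning in Friedberg numberings. That work weakens the grammars, whereas we strengthen the learner. To our knowledge, the dependence of the map on the oracle has not been studied before.

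We do not list all maps that occur, and we leave open a degree-theoretic description of the oracles for which Caut equals Conv.

### 1.1 Techniques

Most of our learners are obtained from *refutation systems* (Section 3), which are lists of conjectures with tests for discarding them. Theorem 6 shows that such a list may be compiled with the help of $K$, even if the learner cannot query $K$. The reason is that an ordinary grammar can notice a wrong guess about $K$ and then *poison* itself in the sense of [CK10, KP14].

For decisiveness we sort languages by their least missing element, as in [BCM+08, KP14]. In place of the priority constructions used there, we build one generic class, which exists whenever $A$ does not compute $K$. The last two separations use a probabilistic diagonalization and a finite extension argument.

## 2 Mathematical Preliminaries

For background we refer to [Soa87, DH10]. The symbol $\subset$ means proper inclusion, and $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. $W_e$ is the $e$-th c.e. set, and $W_e^t\subseteq[0,t]$ is its part enumerated in $t$ steps. These sets never depend on an oracle. We fix a computable enumeration $(K_t)$ of $K$, an $A$-computable enumeration $(A'_t)$ of the jump $A'$, and a list $(M_i)$ of all oracle machines.

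A set $A$ is *1-generic* if, for every c.e. set $S$ of binary strings, some prefix of $A$ lies in $S$ or has no extension in $S$. We use the following standard facts. The 1-generic sets form a comeager class and are generalized low. A c.e. set is generalized low iff it is low. No set that computes $K$ is generalized low.

Let $m(n)$ be the least $t\ge n$ with $K_t\cap[0,n]=K\cap[0,n]$. The function $m$ is non-decreasing and $K$-computable, and the relation $t\le m(n)$ is c.e. Every function that eventually exceeds $m$ computes $K$. Hence

$$\text{if } K\not\le_T A \text{ and } g\le_T A \text{ is total, then } g(n)\le m(n)\text{ for infinitely many } n. \tag{1}$$

$\mathrm{Seq}(L)$ is the set of finite sequences over $L\cup\{\#\}$, where $\#$ is a pause symbol. We write $\lambda$ for the empty sequence, $\sigma\tau$ for concatenation, $\sigma\subseteq\tau$ for the prefix relation, and $\mathrm{content}(\sigma)$ for the set of numbers in $\sigma$. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$. The $c$-th *column* is $C_c=\{\langle c,n\rangle\mid n\in\mathbb N\}$. It has the text $T_c(n)=\langle c,n\rangle$.

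### 2.1 Learning Criteria

An *$A$-learner* is a partial $A$-computable function $h$ from finite sequences to indices. It *learns* $L$ if, for every text $T$ for $L$, all values $p(n)=h(T[n])$ are defined and they converge to an index for $L$. Put $H_n=W_{p(n)}$. The restrictions require the following for all $i\le j\le k$.

| Restriction | Requirement |
|---|---|
| Conv | $\mathrm{content}(T[i+1])\subseteq H_i\Rightarrow p(i+1)=p(i)$ |
| Caut | not $H_j\subset H_i$ |
| NU | $H_i=H_k=L\Rightarrow H_j=H_i$ |
| SNU | $H_i=H_k=L\Rightarrow p(j)=p(i)$ |
| Dec | $H_i=H_k\Rightarrow H_j=H_i$ |
| SDec | $H_i=H_k\Rightarrow p(j)=p(i)$ |
| SMon | $H_i\subseteq H_j$ |
| Mon | $H_i\cap L\subseteq H_j$ |
| WMon | $\mathrm{content}(T[j])\subseteq H_i\Rightarrow H_i\subseteq H_j$ |

A class $\mathcal L$ is in $[\delta]^A$ if some $A$-learner learns all its members and obeys $\delta$ on all their texts. The *map of $A$* is the inclusion relation among these ten collections, counting $[\mathbf T]^A$.

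A learner witnessing $\mathcal L\in[\delta]^A$ can be taken to be total. On input $\sigma$, it suffices to use the longest prefix on which the original learner halts within $|\sigma|$ steps, or $\lambda$ if there is none. This is the delaying argument of [KP14, Section 3], and an oracle does not affect it.

Every learner $h$ for $L$, computable or not, has a *locking sequence* [BB75]. This is a $\sigma\in\mathrm{Seq}(L)$ with $W_{h(\sigma)}=L$ and $h(\sigma\tau)=h(\sigma)$ for all $\tau\in\mathrm{Seq}(L)$.

We say that $h$ *overshoots* on $\sigma$ if $h(\sigma)$ is defined and $\mathrm{content}(\sigma)\subset W_{h(\sigma)}$. For an $A$-learner this condition is $A$-c.e. A learner for an infinite language overshoots on almost all prefixes of each text for it. Finally, if $h$ learns $L$ cautiously, then

$$\sigma\in\mathrm{Seq}(L)\text{ and }L\subseteq W_{h(\sigma)}\quad\text{imply}\quad L=W_{h(\sigma)}. \tag{2}$$

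## 3 Delaying and Poisoning

The results of this section hold for every oracle $A$. We begin with the parts of the classical map whose proofs carry over. The arguments for the first two lemmas are essentially those of [KP14, Sections 4 and 7].

**Lemma 1.** All inclusions of Figure 2 hold relative to $A$.

*Proof.* Only Conv $\subseteq$ SDec, WMon $\subseteq$ Caut and WMon $\subseteq$ Dec do not follow directly from the definitions.

Let $h$ be total. Call $\tau$ a *change point* if $\tau=\lambda$ or $h$ changes its output on reading the last item of $\tau$. Define the *delayed learner* by $\hat h(\sigma)=h(\tau)$, where $\tau\subseteq\sigma$ is the longest change point with $\mathrm{content}(\tau)\subseteq W^{|\sigma|}_{h(\tau)}$.

Let $T$ be a text for a language learned by $h$, and let $H_n=W_{h(T[n])}$. Then $\hat h(T[n])=h(T[r(n)])$ for a non-decreasing $r$ which eventually stays at the last change point. Thus $\hat h$ converges correctly. Moreover, $\mathrm{content}(T[r(n)])\subseteq H_{r(n)}$ for all $n$.

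Suppose that $i\le j\le k$ and $H_{r(k)}\subseteq H_{r(i)}$. Then $\mathrm{content}(T[r(k)])\subseteq H_{r(i)}$. If $h$ is conservative, it is constant from $r(i)$ to $r(k)$, so $\hat h$ is strongly decisive. If $h$ is weakly monotone, we obtain first $H_{r(i)}\subseteq H_{r(j)}$ and then $H_{r(j)}\subseteq H_{r(k)}$. All three sets are therefore equal, so $\hat h$ is cautious and decisive. ∎

**Lemma 2.** We have $[\mathrm{Conv}]^A\not\subseteq[\mathrm{Mon}]^A$ and $[\mathrm{SDec}]^A\cap[\mathrm{Mon}]^A\not\subseteq[\mathrm{Caut}]^A$.

*Proof.* Consider the class consisting of $2\mathbb N$ and the sets $L_k=[0,2k+1]$. A conservative learner guesses $2\mathbb N$ until an odd number appears, and afterwards the least $L_k$ containing the data. Any learner for this class can be led to guess $2\mathbb N$ and then some $L_k$, using only data from $L_k$. Continuing with a text for $L_{k+1}$ shows that it has dropped the correct element $2k+2$.

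For the second statement, search for an $n\ge1$ such that $M_i^A$ overshoots on $T_i[n]$. Let $L_i'=\mathrm{content}(T_i[n])$ for the first $n$ found, and let $L_i'=C_i$ if there is none. Our learner guesses $\emptyset$ until a datum reveals $i$, then $C_i$ while the search is running, and then $L_i'$. It learns $\{L_i'\mid i\in\mathbb N\}$ monotonically and strongly decisively. If $M_i^A$ learns $L_i'$, then the search succeeds and $M_i^A$ violates (2). ∎

The next definition describes the data from which we build learners.

**Definition 3.** A *candidate* is a triple $(D,e,R)$, where $D$ is a finite set, $e$ is an index, and $R$ is an $A$-c.e. collection of finite sets, given by an index relative to $A$. A set $X$ *refutes* the candidate if some member of $R$ is a subset of $X$. A set $S$ of candidates is a *refutation system* for $\mathcal L$ if every $L\in\mathcal L$ satisfies the following.

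- **(S1)** Some $(D,e,R)\in S$ has $D\subseteq L=W_e$.
- **(S2)** If $(D,e,R)\in S$ and $D\subseteq L$, then $L$ refutes this candidate iff $W_e\ne L$.

The system is *strict* if no $(D,e,R)\in S$ is refuted by $W_e$.

**Lemma 4.** If $\mathcal L$ has an $A$-c.e. refutation system, then $\mathcal L\in[\mathrm{SNU}]^A$. If this system is strict, then $\mathcal L\in[\mathrm{Conv}]^A$.

*Proof.* Let $a_0$ consist of $\emptyset$, an index for $\emptyset$, and the collection of all singletons. Adding $a_0$ preserves (S2) and strictness. List the enlarged system $A$-computably as $a_j=(D_j,e_j,R_j)$, $j\in\mathbb N$, allowing repetitions. On input $\sigma$, call $j$ *rejected* if a subset of $\mathrm{content}(\sigma)$ enters $R_j$ within $|\sigma|$ steps.

The learner holds a position $j$, initially $0$, and outputs $e_j$. If this position is rejected, it moves to the least non-rejected $j\le|\sigma|$ with $D_j\subseteq\mathrm{content}(\sigma)$, provided there is one.

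Fix a text for $L\in\mathcal L$ and a position $j^*$ as in (S1). By (S2), $j^*$ is never rejected, so eventually every move goes to a position at most $j^*$. A position once left is never taken again. Hence there are finitely many moves.

The final candidate is not refuted by $L$, as otherwise another move would occur. By (S2) it is correct. Again by (S2), a correct candidate is never left, which gives SNU. If the system is strict, position $j$ is left only when the data are not contained in $W_{e_j}$, which gives Conv. ∎

To allow the use of $K$ in listing candidates, we need a routine observation.

**Lemma 5.** If $X$ is c.e. in $A\oplus K$, there is an $A$-c.e. set $Y$ such that $x\in X$ iff $(x,u)\in Y$ for some $u\notin K$.

*Proof.* Take a machine whose domain with oracle $A\oplus K$ is $X$. Whenever it halts on $x$ with an oracle $A\oplus K_t$, let $F$ be the set of queries to $K_t$ that were answered negatively. Compute a number $u$ with $u\in K\Leftrightarrow F\cap K\neq\emptyset$, and put $(x,u)$ into $Y$. If $u\notin K$, the computation is also correct for $A\oplus K$. Conversely, each halting computation with $A\oplus K$ appears for large $t$. ∎

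**Theorem 6.** Let $\mathcal L$ have a refutation system $S$ that is c.e. in $A\oplus K$.

(a) Then $\mathcal L\in[\mathrm{SNU}]^A$.

(b) If $S$ is strict and some finite set $E$ satisfies $E\not\subseteq W_e$ for all $(D,e,R)\in S$, then $\mathcal L\in[\mathrm{SDec}]^A$.

*Proof.* Assume $\mathcal L\ne\emptyset$. Lemma 5 gives an $A$-computable list $(D_j,e_j,R_j,u_j)$ such that $S$ consists of the triples with $u_j\notin K$. Call these $j$ *valid*. For invalid $j$, let $t_j$ be the time at which $u_j$ enters $K$. We choose a *poison* $P_j\notin\mathcal L$ containing $[0,t_j]$.

*Case 1:* Some finite $E$ is contained in no member of $\mathcal L$ other than $\mathbb N$. Fix an upper bound $b$ for $E$ and let $P_j=\mathbb N\setminus\{b+\langle j,t_j\rangle+1\}$. These sets contain $E$ and are pairwise different.

*Case 2:* Otherwise. Then $\mathbb N\notin\mathcal L$. Indeed, a candidate $(D,e,R)$ given by (S1) for $\mathbb N$ would have $R=\emptyset$ by (S2). By (S2) again, $\mathbb N$ would be the only member containing $D$, which is Case 1. We let $P_j=\mathbb N$.

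Let $q_j$ be a program that enumerates $W_{e_j}^t$ for each $t$ with $u_j\notin K_t$, and enumerates $P_j$ if $u_j$ enters $K$. This program needs no oracle. It generates $W_{e_j}$ for valid $j$ and $P_j$ for invalid $j$. Let $R_j'$ be $R_j$, with $\emptyset$ added if $u_j\in K$. The candidates $(D_j,q_j,R_j')$ form an $A$-c.e. refutation system, since the invalid ones are refuted by every set and are correct for no member of $\mathcal L$. Lemma 4 gives (a).

For (b), use Case 1 with the given $E$; this is permitted by (S1). Let $h$ be the learner of Lemma 4 for the list just constructed, and let $\hat h$ be its delayed learner. Suppose that $\hat h$ uses a change point $T[n]$ and later a longer one $T[n']$. Let $H$ and $H'$ be the languages conjectured there, so that $\mathrm{content}(T[n'])\subseteq H'$. It suffices to show $H\ne H'$.

The candidate held at time $n$ has been left by time $n'$. If it is $a_0$ or valid, strictness gives $\mathrm{content}(T[n'])\not\subseteq H$. If it is invalid, then $H$ is a poison and contains $E$, while $H'$ either is a different poison or does not contain $E$. ∎

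## 4 Non-U-Shaped Learning

We now determine the oracles for which the theorems of [BCM+08] and [CM11] on U-shapes remain true. As in [KP14], a class is *dense* if every finite set is contained in one of its members.

**Theorem 7.** The following are equivalent.

1. $A$ is generalized low.
2. $[\mathrm{SNU}]^A=[\mathbf T]^A$.
3. $[\mathrm{NU}]^A=[\mathbf T]^A$.

If they hold, then every non-dense class in $[\mathbf T]^A$ is in $[\mathrm{SDec}]^A$.

*Proof.* Let $A$ be generalized low, and let $h$ be a total $A$-learner for $\mathcal L$. Call $\sigma$ *self-locking* if $h(\sigma\tau)=h(\sigma)$ for all $\tau\in\mathrm{Seq}(W_{h(\sigma)})$. This property is decidable in $A'$, hence in $A\oplus K$. For each self-locking $\sigma$, take the candidate

$$\big(\mathrm{content}(\sigma),\ h(\sigma),\ \{\mathrm{content}(\tau)\mid h(\sigma\tau)\ne h(\sigma)\}\big).$$

Strictness holds by definition, and locking sequences give (S1). For (S2), let $\mathrm{content}(\sigma)\subseteq L\in\mathcal L$. If $W_{h(\sigma)}=L$, then $L$ does not refute the candidate, by strictness. If $L$ does not refute it, then $h$ converges to $h(\sigma)$ on the texts for $L$ that begin with $\sigma$, so $W_{h(\sigma)}=L$.

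Theorem 6(a) now gives statement 2. If a finite set $E$ lies in no member of $\mathcal L$, we use $K$ to omit the candidates with $E\subseteq W_{h(\sigma)}$ and apply Theorem 6(b).

Statement 2 clearly implies statement 3. To derive statement 1 from statement 3, we define a class $\mathcal L$ column by column. Let $c=\langle i,x\rangle$. A *probe* for $c$ is a pair $(n,t)$ with $1\le n\le t$ such that

- $x\notin A'_t$, and
- $M_i^A(T_c[n])$ halts within $t$ steps with an output $e$ satisfying $\mathrm{content}(T_c[n])\subset W_e^t$.

The probe is a *witness* if also $W_e\subseteq C_c$. Being a probe is decidable in $A$, and being a witness is decidable in $A\oplus K$.

If $x\notin A'$, put $C_c$ into $\mathcal L$. If $x\in A'$ and $c$ has a witness, take the least one and put both $\mathrm{content}(T_c[n])$ and $W_e$ into $\mathcal L$.

*Claim 1.* $\mathcal L\in[\mathbf T]^A$.

*Proof of Claim 1.* The first datum reveals $c=\langle i,x\rangle$. The learner guesses $C_c$ until $x$ appears in $A'$. From then on it knows the finite list of all probes. On input $\sigma$ it selects the least probe with $W_e^{|\sigma|}\subseteq C_c$, guessing arbitrarily if there is none. It outputs a fixed index for $\mathrm{content}(T_c[n])$ if the data lie in this set, and $e$ otherwise. On a text for a member of $\mathcal L$, the selection converges to the least witness, so the learner succeeds. ∎ (Claim 1)

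By statement 3, some $M_i^A$ is a non-U-shaped learner for $\mathcal L$.

*Claim 2.* For all $x$, we have $x\notin A'$ iff $c=\langle i,x\rangle$ has a witness.

*Proof of Claim 2.* If $x\notin A'$, then $M_i^A$ learns $C_c$ from $T_c$, and this yields a witness. Suppose that $x\in A'$ and that $(n,t)$ is the least witness, with output $e$. For large $k$, the learner guesses $\mathrm{content}(T_c[n])$ on $T_c[n]\#^k$. This sequence begins a text for $W_e\in\mathcal L$. On that text the learner guesses $W_e$, leaves it and returns to it, a contradiction. ∎ (Claim 2)

By Claim 2, the complement of $A'$ is c.e. in $A\oplus K$. So is $A'$ itself, and hence $A'\le_T A\oplus K$. ∎

## 5 Decisiveness

In this section we show that the two gaps around Dec in the classical map close for exactly the same oracles. We start with the collapse.

**Theorem 8.** If $K\le_T A$, then
$$[\mathrm{NU}]^A\subseteq[\mathrm{SDec}]^A,\qquad[\mathrm{Caut}]^A\subseteq[\mathrm{Conv}]^A,\qquad[\mathrm{Mon}]^A\subseteq[\mathrm{SNU}]^A.$$

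*Proof.* The relations $x\notin W_a$, $W_a\not\subseteq W_b$ and $W_a\ne W_b$ are $A$-c.e. Let $h$ be a total $A$-learner for $\mathcal L$.

Suppose $h$ is non-U-shaped. Let $g(\lambda)=h(\lambda)$. On input $\sigma\neq\lambda$, let $g$ switch to $h(\sigma)$ if $|\sigma|$ steps confirm that $W_{h(\sigma)}$ differs from every language $g$ has guessed so far. Otherwise $g$ repeats its last output. Clearly $g$ is strongly decisive.

Fix a text for $L\in\mathcal L$. If $g$ were never correct, it would eventually switch to the final index of $h$, which is absurd. So $g$ adopts a correct output of $h$ at some time. All later outputs of $h$ are correct as well, so $g$ never switches again.

Suppose $h$ is cautious. For every $\sigma$, take the candidate $(\mathrm{content}(\sigma),h(\sigma),R_\sigma)$ with $R_\sigma=\{\{x\}\mid x\notin W_{h(\sigma)}\}$. By (2), these form a strict refutation system, and Lemma 4 applies.

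Suppose $h$ is monotone. Take the same candidates, but add $\mathrm{content}(\tau)$ to $R_\sigma$ whenever $W_{h(\sigma)}\not\subseteq W_{h(\sigma\tau)}$. Condition (S1) is clear. Let $\sigma\in\mathrm{Seq}(L)$ with $L\in\mathcal L$. If $W_{h(\sigma)}=L$, monotonicity shows that $L$ does not refute the candidate. If $L\not\subseteq W_{h(\sigma)}$, then $L$ refutes it through a singleton. If $W_{h(\sigma)}\not\subseteq L$, then $L$ refutes it through any $\tau\in\mathrm{Seq}(L)$ with $W_{h(\sigma\tau)}=L$. Again Lemma 4 applies. ∎

For the converse we use the *ID* of a set $X\ne\mathbb N$, defined as $\mathrm{id}(X)=\min(\mathbb N\setminus X)$ [BCM+08, KP14]. We write $\mathrm{id}(\sigma)$ for $\mathrm{id}(\mathrm{content}(\sigma))$. Call a set $I$ of indices *spread* if it contains no index for $\mathbb N$ and $\{\mathrm{id}(W_e)\mid e\in I\}$ is infinite.

**Lemma 9.** If $K\not\le_T A$, there is a function $v\le_T A\oplus K$ such that $\mathrm{id}(W_{v(y)})=y$ for all $y$, and every spread $A$-c.e. set contains $v(y)$ for infinitely many $y$.

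*Proof.* Let $(I_r)$ list the $A$-c.e. sets, with finite approximations $I_r^t$. Call $r\le y$ *eligible at stage $y$* if $I_r^{m(y)}$ contains an index of a set with ID $y$. This is decidable in $A\oplus K$. At stage $y$, *serve* the least eligible $r$ not served before, by letting $v(y)$ be the least such index. If there is no such $r$, let $v(y)$ be an index for $\mathbb N\setminus\{y\}$.

Let $I_r$ be spread. Let $g(n)$ be the least $t$ such that $[0,n)\subseteq W_e^t$ for some $e\in I_r^t$. By (1), we have $g(n)\le m(n)$ for infinitely many $n$. For such an $n$ and the corresponding $e$, the number $y=\mathrm{id}(W_e)$ is at least $n$, so $e\in I_r^{m(y)}$. Thus $r$ is eligible infinitely often. Each smaller number is served at most once, so $r$ is served.

Applying this to the spread sets $\{e\in I_r\mid[0,n)\subseteq W_e\}$ gives infinitely many $y$. ∎

**Theorem 10.** The following are equivalent.

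1. $K\le_T A$.
2. $[\mathrm{Dec}]^A=[\mathrm{SDec}]^A$.
3. $[\mathrm{SNU}]^A\subseteq[\mathrm{Dec}]^A$.

*Proof.* By Theorem 8, the first statement implies the others. Now let $K\not\le_T A$, take $v$ from Lemma 9, and put
$$V_y=W_{v(y)},\qquad\mathcal V=\{V_y\mid y\in\mathbb N\},\qquad\mathcal F=\{D\text{ finite}\mid D\subseteq[0,m(\mathrm{id}(D))]\}.$$
The collection $\mathcal F$ is c.e. By Lemma 9, $\mathcal V$ contains infinitely many of the sets $\mathbb N\setminus\{y\}$. In particular, every finite sequence begins a text for a member of $\mathcal V$.

Our first claim adapts the method of [BCM+08] for avoiding the conjecture $\mathbb N$.

*Claim 1.* Let $h$ be a decisive $A$-learner for $\mathcal V$. There is an $A$-c.e. set $O$ of sequences, with arbitrarily large IDs, such that $\mathrm{content}(\sigma)\subset W_{h(\sigma)}\neq\mathbb N$ for all $\sigma\in O$.

*Proof of Claim 1.* If $h$ never guesses $\mathbb N$, let $\tau=\lambda$. Otherwise, extend a sequence on which it guesses $\mathbb N$ to a sequence $\tau$ on which it guesses a member of $\mathcal V$. By decisiveness, $h$ guesses $\mathbb N$ on no extension of $\tau$. Let $O$ consist of the extensions of $\tau$ on which $h$ overshoots. For each large $y$ with $\mathbb N\setminus\{y\}\in\mathcal V$, take a text for this language that begins with $\tau$. Its long prefixes lie in $O$ and have ID $y$. ∎ (Claim 1)

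*Claim 2.* $\mathcal V\in[\mathrm{Dec}]^A\setminus[\mathrm{SDec}]^A$.

*Proof of Claim 2.* Apply Lemma 5 to the graph of $v$, obtaining an $A$-computable list of triples $(y,e,u)$. On input $\sigma$, take the first triple with $y=\mathrm{id}(\sigma)$ and $u\notin K_{|\sigma|}$. Output a program, depending only on this triple, which enumerates $[0,y)\cup(W_e\setminus\{y\})$ and, if $u\in K$, all of $\mathbb N\setminus\{y\}$.

Every conjecture has the same ID as the data, and this ID never decreases along a text. While it equals $y$, the learner guesses $\mathbb N\setminus\{y\}$ until it reaches a triple with $u\notin K$. From then on it outputs one fixed index for $V_y$. Hence it learns $\mathcal V$ decisively.

Suppose $h$ learns $\mathcal V$ strongly decisively, and take $O$ from Claim 1. Indices for the sets $\mathrm{content}(\sigma)$, $\sigma\in O$, form a spread $A$-c.e. set. So there are $\sigma\in O$ of arbitrarily large ID with $\mathrm{content}(\sigma)\in\mathcal V$. For each of them, $h(\sigma)$ is wrong on the text $\sigma\#\#\cdots$ and must be changed. Therefore the $A$-c.e. set
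$$\{h(\sigma)\mid\sigma\in O\text{ and }h(\sigma\#^k)\ne h(\sigma)\text{ for some }k\}$$
is spread. By Lemma 9, some such $\sigma$ has $W_{h(\sigma)}\in\mathcal V$. On a text for this language beginning with $\sigma\#^k$, the learner leaves a correct index. This contradicts SDec. ∎ (Claim 2)

*Claim 3.* $\mathcal V\cup\mathcal F\in[\mathrm{SNU}]^A\setminus[\mathrm{Dec}]^A$.

*Proof of Claim 3.* For each $D\in\mathcal F$, take the candidate consisting of $D$, an index for $D$, and $\{\{x\}\mid x\notin D\}$. For all $y$ and all $w>m(y)$, take the candidate
$$\big([0,y)\cup\{w\},\ v(y),\ \{\{y\}\}\big).$$
If $V_y\notin\mathcal F$, then $V_y$ has an element $w>m(y)$, so (S1) holds. Condition (S2) is clear for candidates of the first kind. For the second kind, let a member $L$ contain $[0,y)\cup\{w\}$. If $y\in L$, then $L\ne V_y$. If $y\notin L$, then $L$ has ID $y$ and is not in $\mathcal F$, so $L=V_y$. Theorem 6(a) yields an SNU learner.

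Suppose $h$ learns $\mathcal V\cup\mathcal F$ decisively, and take $O$ from Claim 1. Let $\sigma_n$ be the first sequence enumerated into $O$ with ID greater than $n$. By (1), for infinitely many $n$ we have
$$\max\mathrm{content}(\sigma_n)\le m(n)\le m(\mathrm{id}(\sigma_n)).$$
Hence the $A$-c.e. set $\{h(\sigma)\mid\sigma\in O,\ \mathrm{content}(\sigma)\in\mathcal F\}$ is spread. Choose such a $\sigma$ with $W_{h(\sigma)}\in\mathcal V$. For large $k$, the learner guesses $\mathrm{content}(\sigma)$ on $\sigma\#^k$. Continuing with a text for $W_{h(\sigma)}$ forces it to return to $W_{h(\sigma)}$, a contradiction. ∎ (Claim 3)

Claims 2 and 3 refute statements 2 and 3, respectively. ∎

**Corollary 11.** The map of $A$ is Figure 1(b) if and only if $K\le_T A$.

*Proof.* Necessity follows from Theorem 10. Let $K\le_T A$. Lemma 1 and Theorem 8 give the inclusions, and Theorem 7 separates NU from $\mathbf T$. By Lemma 2, Mon and Conv are incomparable. Hence both lie strictly between SMon and SDec. ∎

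## 6 Cautious and Conservative Learning

In [KP14], a cautious learner is made conservative by letting each grammar stop enumerating once it foresees a mind change. We first show that this idea can be carried out for two kinds of oracles, although the grammar cannot query them.

**Theorem 12.** If $A$ is c.e. or 1-generic, then $[\mathrm{Caut}]^A=[\mathrm{Conv}]^A$.

*Proof.* Let $h=M^A$ be a total cautious learner for $\mathcal L$. We construct a strict $A$-c.e. refutation system. Fix $\sigma$ and put $e=h(\sigma)$. Let $Q_n$ be the finite set of all $\tau\in\mathrm{Seq}(W_e^n)$ with $|\tau|\le n$. We associate with $\sigma$ certain sets $N\subseteq\mathbb N$, called *guards*.

*If $A$ is c.e.*, with enumeration $(A_s)$, there is one guard. It contains $n$ iff, for some $s\ge n$, all computations $M^{A_s}(\sigma\tau)$ with $\tau\in Q_n$ halt within $s$ steps with output $e$.

*If $A$ is 1-generic*, there is a guard for every prefix $\rho$ of $A$. It contains $n$ iff there are no $\tau\in Q_n$ and $\rho'\supseteq\rho$ with $|\rho'|\le n$ such that $M^{\rho'}(\sigma\tau)$ halts within $n$ steps with an output other than $e$. Such a guard is an initial segment of $\mathbb N$.

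An ordinary c.e. index for $N$ can be computed from $\sigma$, $e$ and, where present, $\rho$. Guards have three further properties.

- **(G1)** $N$ is uniformly decidable in $A$.
- **(G2)** If $\sigma$ is a locking sequence for $W_e$, then one of its guards is $\mathbb N$.
- **(G3)** From any $\tau$ with $h(\sigma\tau)\ne e$, we can $A$-compute an $s$ such that $\mathrm{content}(\tau)\not\subseteq W_e^n$ for all $n\in N$ with $n\ge s$.

In the c.e. case, $A$ can find for each $\tau$ a stage, at least $|\tau|$, from which on $M^{A_s}(\sigma\tau)$ always gives its true output within $s$ steps. This bounds the search for $s$ in the definition of $N$, and all three properties follow.

In the generic case (G1) is clear. For (G3), take $s$ larger than $|\rho|$, $|\tau|$, and the use and running time of $M^A(\sigma\tau)$. For (G2), consider the c.e. set of strings $\rho'$ such that $M^{\rho'}(\sigma\tau)$ halts with an output other than $e$ for some $\tau\in\mathrm{Seq}(W_e)$. It contains no prefix of $A$, so it contains no extension of some prefix $\rho$ of $A$. The guard for this $\rho$ is $\mathbb N$.

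For each $\sigma$ and each of its guards, take the candidate $(\mathrm{content}(\sigma),q,R)$, where
$$W_q=\bigcup_{n\in N}W_e^n.$$
To enumerate $R$, go through all $\tau$ with $h(\sigma\tau)\ne e$ and compute $s$ by (G3).

- If $\mathrm{content}(\tau)\not\subseteq W_e^s$, then $\mathrm{content}(\tau)\not\subseteq W_q$. Put $\mathrm{content}(\tau)$ into $R$.
- Otherwise $N\subseteq[0,s)$, and we have *found a bound* for $N$.

In the generic case, also search for some $n\notin N$, which is likewise a bound. Once a bound is found, compute the finite set $W_q$ using (G1), and put all $\{x\}$ with $x\notin W_q$ into $R$.

Strictness holds by construction, and (G2) gives (S1). For (S2), it remains to consider an $L\in\mathcal L$ that contains $\mathrm{content}(\sigma)$ and does not refute the candidate. If a bound is found, then $L\subseteq W_q\subseteq W_e$, and (2) gives $W_q=L$. If no bound is found, then no $\tau\in\mathrm{Seq}(L)$ changes the output, so $\sigma$ is a locking sequence for $L$. Moreover $N=\mathbb N$, by (G2) in the c.e. case and by the failed search in the generic case. Again $W_q=L$.

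Lemma 4 gives $\mathcal L\in[\mathrm{Conv}]^A$, and Lemma 1 gives the reverse inclusion. ∎

**Corollary 13.** The map of $A$ is the classical one if and only if $A$ is generalized low and $[\mathrm{Caut}]^A=[\mathrm{Conv}]^A$. In particular, every 1-generic oracle has the classical map, and a c.e. oracle has it iff it is low.

*Proof.* Necessity follows from Theorem 7. Assume both conditions. By Lemma 1 and Theorem 7, the only inclusion left to prove is Mon $\subseteq$ SDec. We use the case distinction of [KP14, Section 7]. Non-dense classes are covered by Theorem 7. A monotone learner for a dense class is strongly monotone, since a sequence on which it drops $x$ extends to a text for a member containing $x$. Such a class lies in $[\mathrm{Caut}]^A=[\mathrm{Conv}]^A\subseteq[\mathrm{SDec}]^A$.

Since $K\not\le_T A$, Theorem 10 and Lemma 2 give all the separations. The last assertion follows from Theorem 12. ∎

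For random oracles the outcome is the opposite. The separating class consists of finite extensions of c.e. sets, a familiar source of examples [OSW86]. Here the oracle selects the elements that may be added.

**Theorem 14.** For almost every $A$ under the fair coin measure, $[\mathrm{SMon}]^A\not\subseteq[\mathrm{Conv}]^A$. Hence $[\mathrm{Conv}]^A\subset[\mathrm{WMon}]^A\subseteq[\mathrm{Caut}]^A$ for almost every $A$.

*Proof.* Let each $c$ code a pair $(i,\rho)$, where $\rho$ is a binary string. For $k\ge1$, define the *block* $I_{c,k}=\{\langle c,n\rangle\mid2^k\le n<2^{k+1}\}$ and give each of its elements *weight* $2^{-k}$. Computably reserve $k$ oracle positions for this block, all at least $|\rho|$, using disjoint positions for different blocks. The bits of $A$ at these positions select one element of the block uniformly at random. Let $Z_c(A)$ be the set of selected elements in column $c$.

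We shall enumerate sets $B_c\subseteq\bigcup_kI_{c,k}$ of weight at most $5/2$, uniformly in $c$ and without an oracle. Put
$$\mathcal L(A)=\{B_c\cup F\mid c\in\mathbb N,\ F\subseteq Z_c(A)\text{ finite}\}.$$
The expected size of $B_c\cap Z_c(A)$ is the weight of $B_c$. Thus, almost surely, all these intersections are finite. In that case $\mathcal L(A)\in[\mathrm{SMon}]^A$. The learner guesses $\emptyset$ until a datum reveals $c$, and then $B_c\cup F$ with $F=\mathrm{content}(\sigma)\cap Z_c(A)$, using an index that depends only on $c$ and $F$.

Now fix $c$, coding $(i,\rho)$. Write $M=M_i$ and omit the subscript $c$. Let $\mu$ be the fair coin measure conditioned on $A$ extending $\rho$, and let $\mu_z$ be $\mu$ conditioned on $z\in Z(A)$. Let $T(s)$ be the element enumerated into $B$ at stage $s$, or $\#$ if there is none. We consider the following events.

- $X$: there are $\sigma\subseteq\tau$ in $\mathrm{Seq}(B)$ such that $M^A(\sigma)$ and $M^A(\tau)$ are defined and different, and $\mathrm{content}(\tau)\subseteq W_{M^A(\sigma)}$.
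- $Y_z$, for $z\in I_k$: for some $s$, the values $M^A(T[k])$ and $M^A(T[k]\,z\,T[s])$ are defined and different.

At stage $s$, using $T[s]$ and searches bounded by $s$, we compute clopen approximations that increase to these events. So each inequality $\mu_z(X)>1/4$ or $\mu_z(Y_z)>1/2$ is eventually *confirmed* iff it is true.

*Stage $s$.* Call a block *busy* if it contains an element $z$ already in $B$ for which $\mu_z(X)>1/4$ is not yet confirmed. If the current weight of $B$ is at least $2$, do nothing. Otherwise enumerate the least $z\le s$, if any, that is not yet in $B$, lies in a non-busy block, and has $\mu_z(Y_z)>1/2$ confirmed.

The weight of $B$ is at most $5/2$, as promised. Each block contains at most one $z\in B$ for which $\mu_z(X)>1/4$ is never confirmed. These elements therefore have total weight at most $1$.

Let $\mathrm{Fail}$ be the event that $M^A$ does not learn $\mathcal L(A)$ conservatively. It is analytic, hence measurable. Since $B\in\mathcal L(A)$, we have $X\subseteq\mathrm{Fail}$.

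*Claim 1.* $\mu(\mathrm{Fail})\ge1/32$.

*Proof of Claim 1. Case 1:* The weight of $B$ reaches $2$ at some stage. Then $B$ is finite, and $V=\{z\in B\mid\mu_z(X)>1/4\}$ has some weight $w\ge1$. The random variable $U=|V\cap Z(A)|$ is a sum of independent indicators, one per block, and has mean $w$ under $\mu$. Thus $\mathbb E[U^2]\le w+w^2\le2w^2$. Also,
$$\mathbb E[U\,\mathbf 1_X]=\sum_{z\in V}\mu(z\in Z(A))\,\mu_z(X)\ge w/4.$$
The Cauchy–Schwarz inequality gives $\mu(X)\ge(w/4)^2/(2w^2)=1/32$.

*Case 2:* The weight is below $2$ at every stage. Suppose $\mu(\mathrm{Fail})<1/32$. Outside $\mathrm{Fail}$, the learner converges on $T$ to an index for $B$. So there are $n$ and $\ell$ such that the event

$$G:\quad M^A(T[n])\text{ outputs an index for }B\text{, querying only positions below }\ell$$

has $\mu(G)\ge3/4$. Choose $k\ge n$ such that all positions reserved for $I_k$ are at least $\ell$. By independence, $\mu_z(G)\ge3/4$ for all $z\in I_k$.

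First let $z\in I_k\cap B$. Then $\mu_z(Y_z)>1/2$ by construction. The two sequences in the definition of $Y_z$ lie in $\mathrm{Seq}(B)$ and extend $T[n]$. On $G\cap Y_z$, one of them receives an output different from $M^A(T[n])$, so $G\cap Y_z\subseteq X$. Hence $\mu_z(\mathrm{Fail})\ge\mu_z(X)>1/4$. It also follows that $I_k$ is busy at only finitely many stages.

Next let $z\in I_k\setminus B$. Then $\mu_z(Y_z)\le1/2$. Otherwise $z$ would qualify at almost every stage, and only finitely many smaller numbers could be enumerated in its place. Suppose that $z\in Z(A)$ and $A\in G\setminus\mathrm{Fail}$. By conservativeness, $M^A(T[k])$ is an index for $B$. The learner also learns $B\cup\{z\}\neq B$ from the text $T[k]\,z\,T$, so $Y_z$ holds. Hence $\mu_z(\mathrm{Fail})\ge3/4-1/2=1/4$.

Averaging over $z\in I_k$ gives $\mu(\mathrm{Fail})\ge1/4$, a contradiction. ∎ (Claim 1)

For each $i$, the set of $A$ such that $M_i^A$ learns $\mathcal L(A)$ conservatively thus has relative measure at most $31/32$ in every cylinder. By the Lebesgue density theorem it is null. Taking the union over all $i$ completes the proof. ∎

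## 7 Inclusions Valid for All Oracles

It remains to show that Lemma 1 cannot be improved. Three more separations suffice, and we obtain them with a single oracle.

**Theorem 15.** There is an oracle $A$ with
$$[\mathrm{SMon}]^A\not\subseteq[\mathrm{SNU}]^A,\qquad[\mathrm{Mon}]^A\not\subseteq[\mathrm{NU}]^A,\qquad[\mathrm{Caut}]^A\not\subseteq[\mathrm{NU}]^A.$$

*Proof.* The oracle is the graph of an infinite sequence $\alpha$, built by finite extensions. Each entry is a blank or a pair $(c,e)$, which we call an *announcement* of $W_e$ for column $c$. For a finite sequence $\rho$ of entries, $M^\rho$ refers to computations that query only positions of $\rho$.

We also build classes $\mathcal L_1,\mathcal L_2,\mathcal L_3$ for the three separations. There is one stage for each pair $(i,j)$ with $j\in\{1,2,3\}$. This stage chooses a column not mentioned so far and announces one to three nonempty subsets of it. The last of these is put into $\mathcal L_j$. An extension is *quiet* if it adds no announcement for the columns of the current and earlier stages. Everything added by later stages will be quiet in this sense.

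One $A$-learner $h$ learns all three classes. On input $\sigma$, it outputs the latest announcement for the column of the data among the first $|\sigma|$ entries of $\alpha$. If there are no data or no such announcement, it guesses $\emptyset$.

*Stage $(i,j)$.* Write $M=M_i$ and identify the chosen column computably with $\mathbb N\times\mathbb N$. Announce the noncomputable c.e. set
$$B=\{(x,y)\mid y\in W_x\}.$$
Ask whether there are a quiet extension $\rho$ and a $\sigma\in\mathrm{Seq}(B)$ such that $M^\rho(\sigma)$ is an index for $B$. If not, end the stage; then $M^A$ does not learn $B$. Otherwise fix such $\rho$ and $\sigma$, and put $e=M^\rho(\sigma)$.

*Case 1: $j=1$.* For each $z$ in the column, let $\rho_z$ be $\rho$ followed by an announcement of $B\cup\{z\}$, with an index computed from $z$. Let $S$ be the set of all $z$ such that $M^{\rho'}(\sigma\tau)$ halts with an output other than $e$, for some quiet extension $\rho'$ of $\rho_z$ and some $\tau\in\mathrm{Seq}(B\cup\{z\})$. The set $S$ is c.e., so it is not the complement of $B$. Thus one of the following applies.

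- Some $z$ lies outside $B\cup S$. End the stage with $\rho_z$. Then $M^A$ does not learn $B\cup\{z\}$ from texts beginning with $\sigma$.
- Some $z$ lies in $B\cap S$. End the stage with the corresponding $\rho'$. Then $M^A$ leaves a correct index on a text for $B\cup\{z\}=B$.

Either way, $M^A$ is not an SNU learner for $\mathcal L_1$. The announced sets increase, so $h$ is strongly monotone on $\mathcal L_1$.

*Case 2: $j\in\{2,3\}$.* Put $J_x=\{x\}\times\mathbb N$ and
$$B_x=\begin{cases}B\cup J_x,&\text{if }j=2;\\ \mathrm{content}(\sigma)\cup J_x,&\text{if }j=3.\end{cases}$$
Let $\rho_x$ be $\rho$ followed by an announcement of $B_x$, with an index computed from $x$. By the recursion theorem, there is a program $x$ that searches for a quiet extension $\rho'$ of $\rho_x$, a sequence $\tau\in\mathrm{Seq}(B_x)$ and a number $y$ with
$$(x,y)\in W_{M^{\rho'}(\sigma\tau)}\setminus\mathrm{content}(\sigma\tau).$$
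On its first success it enumerates $\{y'\mid(x,y')\in\mathrm{content}(\sigma\tau)\}$, and it enumerates nothing else. In particular, $W_x$ is finite.

- If the search fails, end the stage with $\rho_x$. Then $M^A$ outputs no index for $B_x$ on any extension of $\sigma$ in $\mathrm{Seq}(B_x)$, so it does not learn $B_x$.
- If the search succeeds, then $\mathrm{content}(\sigma\tau)\subseteq B$ and $(x,y)\notin B$. End the stage with $\rho'$ followed by a second announcement of $B$. On a text for $B$ beginning with $\sigma\tau$, the learner $M^A$ is correct at $\sigma$ and wrong at $\sigma\tau$.

Either way, $M^A$ is not a non-U-shaped learner for $\mathcal L_j$.

In Case 2 the announcements form an initial part of the sequence $B,B_x,B$. For $j=2$ we have $B\subseteq B_x$, so their intersections with the last announced set never shrink. Thus $h$ is monotone on $\mathcal L_2$. For $j=3$, the sets $B$ and $B_x$ are incomparable, because $B$ and $J_x$ are infinite and $B\cap J_x$ is finite. Thus $h$ is cautious on $\mathcal L_3$. ∎

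**Corollary 16.** The map of the oracle from Theorem 15 is Figure 2. Consequently, an inclusion between two of the ten criteria holds for all oracles if and only if it follows from Figure 2.

*Proof.* By Theorem 8, this oracle does not compute $K$. Lemma 2, Theorem 10 and Theorem 15 therefore give seven separations:

(a) Conv $\not\subseteq$ Mon, (b) SDec $\not\subseteq$ Caut, (c) Mon $\not\subseteq$ Caut, (d) SNU $\not\subseteq$ Dec, (e) SMon $\not\subseteq$ SNU, (f) Mon $\not\subseteq$ NU, (g) Caut $\not\subseteq$ NU.

For each $\delta\ne\mathbf T$, the table lists the minimal criteria that are not at or below $\delta$ in Figure 2. By Lemma 1 and the indicated separation, none of them is included in $\delta$.

| $\delta$ | Minimal criteria not at or below $\delta$ |
|---|---|
| NU | Mon (f), Caut (g) |
| Dec | Mon (f), Caut (g), SNU (d) |
| SNU | SMon (e) |
| SDec | SMon (e), SNU (d) |
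| Caut | SDec (b), Mon (c) |
| WMon | SDec (b), Mon (c), Caut (g) |
| Conv | SDec (b), SMon (e) |
| Mon | Conv (a) |
| SMon | Conv (a), Mon (c) |

Hence only the inclusions of Lemma 1 hold. ∎
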